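\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
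\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Near-Optimal Cryptographic Hardness of\\ Learning Mixtures of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give lower bounds against arbitrary algorithms for learning a uniform mixture of $r$ linear classifiers on $\R^n$, when the covariates are standard Gaussian and the weight vectors are $\Delta$-separated. The previous lower bounds applied only to Statistical Query algorithms and low-degree tests. If worst-case lattice problems are exponentially hard for quantum algorithms, we show that a learner with $N$ samples and running time $T$ satisfies
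\[
\log N\cdot\log T=\Omega(\kappa^2),\qquad \kappa=\frac{\log r}{\Delta\log(1/\Delta)},
\]
for all small $\Delta\ge r^{-1/10}$ and all $n\ge\kappa^2$. In particular $T\ge r^{\widetilde\Omega(1/\Delta)}$, and this power of $1/\Delta$ is optimal. For constant separation, we show that $T\ge n^{\Omega(\log r/\log\log n)}$ if circular LWE is exponentially hard, which nearly matches the known $n^{O(\log r)}$ algorithm. Our main tool is a reduction that turns any separated spherical design into a mixture whose parameters solve a worst-case lattice decoding problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many latent variable models can be learned from few samples but, as far as anyone knows, cannot be learned quickly. Evidence for such a gap comes in two strengths. One can rule out a restricted family of algorithms, such as Statistical Query (SQ) algorithms. Or one can rule out all algorithms, by a reduction from a problem that is believed to be hard. For Gaussian mixtures the first step was taken in~\cite{DKS17} and the second in~\cite{BRST21,GVV22}. This paper takes the second step for mixtures of linear classifiers.

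A uniform mixture of linear classifiers is given by unknown unit vectors $\bv_1,\ldots,\bv_r\in\R^n$. A sample is a pair $(\bx,\sgn\ip{\bv_\ell,\bx})$, where $\bx\sim\cN(0,\mathbf I_n)$ and the hidden index $\ell$ is uniform in $[r]$. The vectors are \emph{$\Delta$-separated} if $\|\bv_i\pm\bv_j\|\ge\Delta$ for all $i\ne j$ and both signs. We write $\cM(n,r,\Delta)$ for this class of mixtures. The goal is to estimate either the parameters or the density.

Both tasks can be solved with $\poly(n,r,1/\Delta,1/\epsilon)$ samples, where $\epsilon$ is the accuracy (see~\cite{DKS23}). Known algorithms~\cite{SIM14,CDV22} need either further assumptions or far more time. The best general bound, due to Chen, De and Vijayaraghavan~\cite{CDV22}, is $\min\{n^{O(\log r/\Delta^2)},(n/\Delta)^{O(r)}\}$. Diakonikolas, Kane and Sun~\cite{DKS23} proved an SQ lower bound of $n^{\poly(1/\Delta)\log r}$ for $\Delta\ge r^{-1/10}$, in which the polynomial is roughly $(1/\Delta)^{1/10}$. Their hard instances place the weight vectors on a spherical design.

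An SQ lower bound does not settle the complexity of a problem. Several Gaussian problems with exact, noiseless structure can be solved in polynomial time by lattice basis reduction, in spite of such bounds~\cite{SZB21,ZSWB22,DK22}. A mixture of linear classifiers also has exact structure, since its conditional mean jumps across $r$ hyperplanes. So the main question of~\cite{DKS23} remained open outside restricted models.
\begin{center}
\emph{Can any algorithm learn separated mixtures of linear classifiers in polynomial time?\\ What tradeoff between samples and time is forced on all algorithms?}
\end{center}
\emph{Under cryptographic assumptions, we answer the first question negatively, even at constant separation, and we prove a tradeoff whose dependence on $\Delta$ has the optimal power.}

To our knowledge, no reduction-based hardness was known for this problem. The closest results concern agnostic learning of Gaussian halfspaces~\cite{KK14,Tie23,DKR23,HJ26}, and periodic neurons and one-hidden-layer networks with additive noise~\cite{SZB21,LZZ24}. In the agnostic setting the labels need only correlate with a halfspace. In the other setting the hard function depends on a single direction, and the network expresses it through biases. Here the classifiers have no biases, their directions must be far apart, and the label distribution must be reproduced to within the inverse of the sample size.

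\subsection{Our Results}

\paragraph{Learners and Assumptions}
For $g:\R^n\to[-1,1]$, let $D_g$ be the law of $(\bx,y)\in\R^n\times\{\pm1\}$, where $\bx$ is standard Gaussian and $\E[y\mid\bx]=g(\bx)$. A uniform mixture is $D_g$ for $g=\frac1r\sum_\ell\sgn\ip{\bv_\ell,\cdot}$.

\begin{definition}[Learner]\label{def:learner}
An \emph{$(N,T)$-learner} for $\cM(n,r,\Delta)$ is a randomized algorithm that takes $N$ samples from any $D_g\in\cM(n,r,\Delta)$, runs in time $T$, and with probability at least $2/3$ outputs one of the following:
\begin{enumerate}[label=(\alph*),nosep]
\item vectors $\hat\bv_1,\ldots,\hat\bv_r$ with $\|\hat\bv_\ell-\bv_\ell\|\le1/r$ for all $\ell$, up to a permutation;
\item a circuit evaluating a function $h:\R^n\to[-1,1]$ with $\dtv(D_g,D_h)\le r^{-7}$.
\end{enumerate}
We adopt the normalization $N\ge r$ and $T\ge nN$.
\end{definition}

Option (b) includes improper density estimation. Given an evaluator for any density $\hat D$, divide $\hat D(\bx,1)-\hat D(\bx,-1)$ by the Gaussian density and clip to $[-1,1]$. The resulting $h$ has no larger error.

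We use three hardness assumptions, each for a different result. They concern bounded distance decoding (BDD) on worst-case lattices, circular LWE, and sparse parity with noise, and they are stated in Section~\ref{sec:prelims}. Throughout, $\kappa=\log r/(\Delta\log(1/\Delta))$.

\begin{theorem}[Main Result: Hardness from Worst-Case Lattice Problems]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $r^{-1/10}\le\Delta\le c$ and $n\ge\kappa^2$, and suppose that $\cM(n,r,\Delta)$ has an $(N,T)$-learner. Then for every integer $d$ with
\[
C\log N\le d\le\frac{\kappa^2}{C\log N},
\]
there is a quantum algorithm that solves BDD on all $d$-dimensional lattices in time $\poly(T)$. Consequently, under Assumption~\ref{as:bdd},
\[
\log N\cdot\log T=\Omega(\kappa^2),\qquad\text{and in particular}\qquad T\ge r^{\Omega\left(\frac{1}{\Delta\log(1/\Delta)}\right)} .
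\]
\end{theorem}

Thus there is no $\poly(n,r)$-time learner once $\Delta\to0$, however slowly. A learner restricted to $\poly(r)$ samples needs time $r^{\widetilde\Omega(1/\Delta^2)}$. At the other end of the range, take $\Delta=r^{-1/10}$ and $n=\lceil\kappa^2\rceil$. Then all parameters are polynomially related and $\poly(n)$ samples suffice information-theoretically, but a learner using $\poly(n)$ samples needs time $2^{\Omega(n/\log n)}$.

For constant $\Delta$, Theorem~\ref{thm:main} gives only a polynomial bound. Our second result covers this regime, by classical reductions.

\begin{theorem}[Quasi-Polynomial Hardness at Large Separation]\label{thm:quasi}
Let $n$ be sufficiently large and $\log^2n\le r\le n$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:circ} (circular LWE), every learner for $\cM(n,r,1)$ needs time $n^{\Omega(\log r/\log\log n)}$.
\item Under Assumption~\ref{as:lspn} (sparse parity), every learner for $\cM(n,r,1/\sqrt{\log r})$ needs time $n^{\Omega(\log r)}$.
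\end{enumerate}
\end{theorem}

\begin{remark}[Tightness]
Theorem~\ref{thm:quasi}(a) matches the algorithm of~\cite{CDV22} up to a factor $\log\log n$ in the exponent. As a benchmark for Theorem~\ref{thm:main}, Appendix~\ref{app:upper} shows that time $n^{O(\log r/\Delta)}$ always suffices. So the bound $\log T=\Omega(\kappa)$ is optimal up to a factor $\log n\cdot\log(1/\Delta)$, and for $\kappa^2\le n\le\poly(\kappa)$ the complexity of the problem is $2^{\widetilde\Theta(\log r/\Delta)}$. We do not obtain the factor $\log n$ in Theorem~\ref{thm:main}. Even without it, our bound exceeds the SQ bound of~\cite{DKS23} when $\Delta\le1/\log^2n$.
\end{remark}

\begin{remark}[Accuracy and Covariates]
The accuracy $r^{-7}$ is smaller than the $\Theta(\Delta/r)$ of~\cite{DKS23}. This matters little for algorithms that accept \emph{at most} $r$ components: one with accuracy $r^{-\alpha}$, for a constant $0<\alpha\le7$, is a learner for $\lfloor r^{\alpha/7}\rfloor$ components, and our theorems apply to it. Also, \cite{DKS23} ask for lower bounds when the covariates are uniform on the hypercube. Theorem~\ref{thm:quasi} holds in that setting too (Remark~\ref{rem:cube}).
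\end{remark}

The main ingredient of Theorem~\ref{thm:main} is a reduction that works for every design. We use essentially the notion of design from~\cite{DKS23}.

\begin{definition}[Odd Design]
Unit vectors $\bu_1,\ldots,\bu_p$ form an \emph{odd design of strength $k$} if $\sum_\ell\bu_\ell^{\otimes j}=0$ for every odd $j<k$.
\end{definition}

\begin{theorem}[From Designs to Lattices]\label{thm:design-to-lattice}
There is an absolute constant $C_0$ such that the following holds. Let $r^{-1/10}\le\Delta\le1$. Suppose we are given a $\Delta$-separated odd design $\bu_1,\ldots,\bu_p\in\Sp^{m-1}$ of strength $k$, and an $(N,T)$-learner for $\cM(n,r,\Delta)$. If
\[
d\ge C_0\log N,\qquad k\ge200\sqrt{d\log N},\qquad r\ge C_0\,pd,\qquad n\ge md+24\log r,
\]
then BDD in dimension $d$ can be solved in quantum time $\poly(T)$.
\end{theorem}

\subsection{Technical Overview}

All our reductions start from the identity $\sgn(z)=\frac2\pi\int_0^\infty\sin(tz)\,\frac{dt}t$. Suppose we can produce a Gaussian covariate whose label has mean $\sin(t\ip{\bv_\ell,\bx})$. If we choose the index $\ell$ and the frequency $t$ at random, afresh for each sample, then these sinusoids average to a mixture of halfspaces. The measure $dt/t$ has infinite mass, so it has to be truncated and normalized, and the mixture comes out attenuated by a factor of order $\log N$. An attenuated mixture is not a valid input to the learner. We repair this by adding known classifiers in equilateral triangles. Their labels partly cancel, and the resulting randomness absorbs the attenuation exactly.

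Sinusoidal labels are what continuous LWE~\cite{BRST21} provides, but only at frequencies above about $\sqrt d$, where $d$ is the dimension of the secret. The lower frequencies are the ones that make a single halfspace easy to learn. This is where the design enters. Its odd moments vanish, so the average of $\sin(t\ip{\bu_\ell,\bz})$ over the design is negligible for $t\ll k/\sqrt{\log N}$. When $k\gg\sqrt{d\log N}$, each frequency is therefore either cancelled by the design or supplied by the lattice. This inequality is the sample-time tradeoff. A short construction based on Korobov's lattice points~\cite{Kor59} gives $\Delta$-separated designs with $k=\Omega(\kappa)$.

We cannot use continuous LWE as a black box, because we need a whole interval of frequencies, from $\sqrt d$ up to $\poly(N)$, with a single secret. We work instead inside Regev's iterative reduction~\cite{Reg09}. A decoder for radius $\delta/2$ yields discrete Gaussian samples of \emph{every} width above a threshold. These give all the frequencies we need, and the learner turns them into a decoder for radius $\delta$.

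At constant separation we let the weight vectors be the words of a linear code, placed on $K=\Theta(\log r)$ hidden coordinates. Each sinusoid expands into products of mean-zero functions of those coordinates. A product over a set $I$ can be simulated from a noisy parity on $I$. For the even-weight code only $I=[K]$ occurs, which gives Theorem~\ref{thm:quasi}(b). A code of constant relative distance requires parities on many overlapping sets $I$ for the same secret. Sparse secrets have been derived from LWE before~\cite{GVV22}, and so has the hardness of juntas~\cite{Var26}, but we need this stronger, overlapping form. We obtain it by letting the \emph{positions} of the hidden coordinates be Shamir shares of an LWE key, and evaluating the parities homomorphically.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\phi$ is the standard normal density. The norm $\|\cdot\|_1$ of a function is taken under the Gaussian measure, so $\dtv(D_g,D_h)=\frac12\|g-h\|_1$. The numbers $n,r,\Delta,N,T$ are given to our reductions. A learner reads at most $T$ bits of its samples. Sampling real numbers with $\poly(T)$ bits therefore causes negligible error, which we ignore.

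\paragraph{Lattice Facts}
A lattice $\Lambda\subset\R^d$ has full rank and is given by a rational basis of $\poly(d)$ bits. Its dual is $\Lambda^*$ and its minimum distance is $\lambda_1(\Lambda)$. Put $\rho_s(\bx)=e^{-\pi\|\bx\|^2/s^2}$ and $\rho=\rho_1$, and let $\rho_s(A)$ be the sum of $\rho_s$ over $A$. The discrete Gaussian $\mathcal D_{\Lambda,s}$ is the distribution on $\Lambda$ proportional to $\rho_s$. A \emph{decoder of radius $\delta$} maps each point within distance $\delta$ of $\Lambda$ to the closest lattice point. By \emph{BDD} we mean the decoding problem with $\delta=\lambda_1(\Lambda)/(4\sqrt d)$.

\begin{fact}[{\cite[Lemma 1.5]{Ban93}}]\label{fact:ban}
For every $\Lambda\subset\R^d$ and $\be\in\R^d$, we have $\rho(\{\bx\in\Lambda+\be:\|\bx\|>\sqrt d\})\le2\cdot4^{-d}\rho(\Lambda)$.
\end{fact}

\begin{fact}[{\cite[Lemma 3.14]{Reg09}}]\label{fact:quantum}
There is a polynomial-time quantum algorithm that, given $\Lambda$, a number $\delta<\lambda_1(\Lambda)/2$ and oracle access to a decoder of radius $\delta$, outputs a sample within statistical distance $2^{-\Omega(d)}$ of $\mathcal D_{\Lambda^*,s}$, where $s=\sqrt d/(\sqrt2\,\delta)$.
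\end{fact}

\begin{fact}[{\cite[Corollary 3.16]{Reg09}}]\label{fact:indep}
If $\rho(\Lambda\setminus\{0\})\le1/10$ and $s\ge\sqrt2$, then $d^2$ independent samples from $\mathcal D_{\Lambda^*,s}$ span $\R^d$ with probability $1-2^{-\Omega(d)}$.
\end{fact}

\paragraph{Hardness Assumptions}
Each assumption is understood to hold for all sufficiently large dimensions.

\begin{assumption}[Worst-Case Lattices]\label{as:bdd}
Quantum algorithms for BDD in dimension $d$ need time $2^{\Omega(d)}$.
\end{assumption}

By~\cite{LM09}, this follows from the same statement for approximating $\lambda_1$ within a factor $\widetilde O(d)$.

For the next assumption, let $q\in[d^7,2d^7]$ be prime and let $\bs\in\Z_q^d$ be uniform. The \emph{phase} of a pair $(\bb,b_0)\in\Z_q^d\times\Z_q$ is $b_0-\ip{\bb,\bs}$. A \emph{fresh encryption} of $\nu\in\Z_q$ is a pair with uniform $\bb$ and phase $\nu+e$, where $e$ is an independent discrete Gaussian of width $d$, truncated to $|e|\le d^2$. (We use only this bound on $e$.) The \emph{bootstrapping key} consists of fresh encryptions of $2^iw$ and $2^iws_j$, for each bit $w$ of the binary representation of $\bs$, each $0\le i<\lceil\log_2q\rceil$ and each $j\in[d]$.

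\begin{assumption}[Circular LWE]\label{as:circ}
Recovering $\bs$ with constant probability from the bootstrapping key and an oracle for fresh encryptions of $0$ takes time $2^{\Omega(d)}$.
\end{assumption}

Up to signs, the bootstrapping key is the encryption of the bits of $\bs$ under $\bs$ itself in the scheme of~\cite{GSW13}. Fully homomorphic encryption relies on publishing such a key~\cite{Gen09}. We assume only that key recovery is hard. The best known attacks take time $2^{\Theta(d)}$, with or without this key.

\begin{assumption}[Sparse Parity with Noise]\label{as:lspn}
Let $K\le\log n$. Suppose that uniform points of $\{\pm1\}^n$ are labeled by the product of $K$ unknown coordinates, and that each label is flipped with probability $1/4$. Finding these coordinates takes time $n^{\Omega(K)}$.
\end{assumption}

The best known algorithms have this form; see~\cite{Val15}.

\section{Warmup: Hardness from Sparse Parity}\label{sec:warmup}

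\subsection{Attenuated Mixtures and Random Frequencies}

The two tools in this subsection are used in all three reductions. The first shows that a learner also handles a mixture whose signal has been scaled down by an unknown factor. It relies on the following lemma, which is proved in Appendix~\ref{app:list}.

\begin{lemma}\label{lem:list}
Let $r$ be sufficiently large and $r^{-1/10}\le\Delta\le1$. An $(N,T)$-learner for $\cM(n,r,\Delta)$ yields an algorithm that uses $N$ samples and $\poly(T)$ time and outputs a list of vectors. For each fixed $\ell$, with probability at least $0.6$ the list contains a vector within $1/r$ of $\bv_\ell$.
\end{lemma}

\begin{proposition}\label{prop:atten}
Let $r$ be sufficiently large, let $r^{-1/10}\le\Delta\le1$, and suppose that $\cM(n,r,\Delta)$ has an $(N,T)$-learner. Let $\bv_1,\ldots,\bv_p\in\Sp^{n'-1}$ be unknown $\Delta$-separated vectors, where $n'\le n-24\log r$. Put $g_0=\frac1p\sum_\ell\sgn\ip{\bv_\ell,\cdot}$, and let $W\in[1,r/(2p)]$ be unknown. Suppose we are given $p$ and $N$ independent samples from a distribution within total variation distance $1/(10N)$ of $D_{g_0/W}$. Then in time $\poly(T)$ we can compute a list that, with probability at least $1/3$, contains a vector within $1/r$ of $\bv_1$.
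\end{proposition}

\begin{proof}
Choose $r-p$ unit vectors in $\R^{n-n'}$ in groups of three, where the last group may be incomplete. Each group is an independent, uniformly random rotation of an equilateral triangle centered at the origin. Inner products within a group equal $-1/2$. An inner product between groups exceeds $1/2$ in absolute value with probability at most $2e^{-(n-n')/8}\le2r^{-3}$. So with probability at least $0.99$ these vectors are $1$-separated. Together with the $\bv_\ell$ they then define a mixture $D_g\in\cM(n,r,\Delta)$ on $\R^{n'}\times\R^{n-n'}$, where
\[
g(\bx,\bx')=\frac pr\,g_0(\bx)+\frac{H(\bx')}r
\]
and $H$ is the sum of the signs of the new classifiers. A complete triangle contributes $\pm1$ to $H$ almost everywhere, since its three vectors sum to zero. Hence $|H|\le r/3+2\le r/2$.

Fix $\eta\in[0,1/2]$, and transform a sample $(\bx,y)$ as follows. Append a Gaussian $\bx'$. With probability $\eta$ keep $y$, and otherwise replace it by a random sign of mean $H(\bx')/(r(1-\eta))\in[-1,1]$. Applied to $D_{g_0/W}$, this gives conditional mean $\eta g_0/W+H/r$, which equals $g$ when $\eta=pW/r\le1/2$.

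We try every multiple $\eta$ of $1/(10N)$ in $[0,1/2]$, apply Lemma~\ref{lem:list}, and project all outputs to $\R^{n'}$. For the best $\eta$, the $N$ transformed samples are within distance $\frac1{10}+\frac1{20}$ of $D_g^{\otimes N}$. The success probability is at least $0.6-0.15-0.01>1/3$.
\end{proof}

The second tool expresses a mixture through a bounded range of frequencies.

\begin{lemma}\label{lem:fourier}
Let $\bv_1,\ldots,\bv_p$ be unit vectors, let $g_0=\frac1p\sum_\ell\sgn\ip{\bv_\ell,\cdot}$, and let $0<t_0<t_1$. Put
\[
F(t,\bx)=\frac1p\sum_{\ell=1}^p\sin(t\ip{\bv_\ell,\bx}),\qquad \tilde g(\bx)=\frac2\pi\int_{t_0}^{t_1}F(t,\bx)\,\frac{dt}t .
\]
\begin{enumerate}[label=(\roman*)]
\item We have $\|g_0-\tilde g\|_1\le4t_1^{-1/2}+t_0$.
\item If the $\bv_\ell$ form an odd design of strength $k$ and $0<Z\le k/(6t_0)$, then $\|g_0-\tilde g\|_1\le4t_1^{-1/2}+2^{-k}+4pe^{-Z^2/2}$.
\end{enumerate}
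\end{lemma}

\begin{proof}
The same integral over $(0,\infty)$ equals $g_0$ almost everywhere. For $a>0$ we have $|\int_a^\infty\frac{\sin t}t\,dt|\le\min\{2,2/a\}\le2a^{-1/2}$. A standard normal $z$ has $\E|z|^{-1/2}<2$, so the range $t>t_1$ contributes at most $4t_1^{-1/2}$. The range $t<t_0$ contributes at most $t_0$, because $|\sin(tz)|\le t|z|$. This proves (i).

For (ii), suppose first that $|\ip{\bv_\ell,\bx}|\le Z$ for all $\ell$. The Taylor terms of degree less than $k$ cancel in $F$, so $|F(t,\bx)|\le(tZ)^k/k!$. The range $t<t_0$ then contributes at most $(et_0Z/k)^k\le2^{-k}$. The remaining $\bx$ have probability at most $2pe^{-Z^2/2}$, and for them we use $|\int_0^a\frac{\sin t}t\,dt|\le2$.
\end{proof}

\subsection{From Parities to Mixtures}

For the rest of this section and in Section~\ref{sec:circ}, $n$ is large and $\log^2n\le r\le n$. We may assume that $T\le n^{\log r}$, since otherwise Theorem~\ref{thm:quasi} holds. Then $\log N\le\sqrt r\log r$. Let $K$ be the largest odd integer that is at most $\frac1{10}\log r$.

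Let $\Sigma$ be an alphabet with $K|\Sigma|\le n/2$, and let $S=(S_1,\ldots,S_K)\in\Sigma^K$ be a secret. For $I\subseteq[K]$, an \emph{$I$-parity sample of bias $\beta$} is a pair $(a,y)$, where $a$ is uniform in $\{\pm1\}^{[K]\times\Sigma}$ and $y$ is a sign with
\[
\E[y\mid a]=\beta\prod_{j\in I}a_{j,S_j}.
\]
A \emph{linear code} is a subgroup $\cC$ of $\{\pm1\}^K$. Its dual $\cC^\perp$ consists of the sets $U\subseteq[K]$ such that $\prod_{j\in U}c_j=1$ for all $\bc\in\cC$. We call $I$ \emph{active} if it contains a member of $\cC^\perp$ of odd size.

\begin{proposition}\label{prop:parity}
Let $r^{-1/10}\le\Delta\le1$, and let $\cC$ be a known linear code such that the vectors $\bc/\sqrt K$, $\bc\in\cC$, are $\Delta$-separated. Suppose that for every active $I$ we can draw independent samples, each within distance $N^{-2}$ of an $I$-parity sample of bias $\beta$. Here $\beta\in[2^{-K},1]$ is unknown and does not depend on $I$. Then an $(N,T)$-learner for $\cM(n,r,\Delta)$ yields a $\poly(T)$-time algorithm whose output list contains $S$ with probability at least $1/3$.
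\end{proposition}

\begin{proof}
For $\bx\in\R^{[K]\times\Sigma}$ write $z_j=x_{j,S_j}$. For $\bc\in\cC$ define the unit vector $\bv_\bc$ by $\ip{\bv_\bc,\bx}=\ip{\bc,\bz}/\sqrt K$. These $p=|\cC|$ vectors are $\Delta$-separated. Let $g_0$, $F$ and $\tilde g$ be as in Lemma~\ref{lem:fourier}, with $t_0=N^{-3}$ and $t_1=N^3$.

We first simulate products. For $j\in I$, let $f_j:\R\to[-1,1]$ have Gaussian mean zero. Given an $I$-parity sample $(a,y)$, draw the coordinates $x_{j,\sigma}$ independently, with density $(1+a_{j,\sigma}f_j)\phi$ if $j\in I$ and with density $\phi$ otherwise. Then $\bx$ is standard Gaussian. Given $\bx$, the signs $a_{j,\sigma}$ with $j\in I$ are independent and have means $f_j(x_{j,\sigma})$. Hence
\begin{equation}\label{eq:product}
\E[y\mid\bx]=\beta\prod_{j\in I}f_j(z_j).
\end{equation}

Next we expand $F$. Put $\tau=t/\sqrt K$. Averaging $\prod_j(\cos\tau z_j+ic_j\sin\tau z_j)$ over $\cC$ and taking imaginary parts gives
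\[
F(t,\bx)=\sum_{U\in\cC^\perp,\ |U|\text{ odd}}(-1)^{(|U|-1)/2}\prod_{j\in U}\sin(\tau z_j)\prod_{j\notin U}\cos(\tau z_j).
\]
Write $\cos(\tau z)=e^{-\tau^2/2}+2\psi(z)$. Both $\psi(z)$ and $\sin(\tau z)$ have mean zero and are bounded by $1$. Multiplying out, $F$ is a linear combination of products $\prod_{j\in I}f_j(z_j)$ of such functions, indexed by pairs $U\subseteq I$ with $I$ active. The coefficients $\alpha_{U,I}$ are known, and $\sum|\alpha_{U,I}|\le\sum_{U\subseteq I}2^{|I\setminus U|}\le4^K$.

To generate a sample, draw $t\in[t_0,t_1]$ with density proportional to $1/t$. Choose $(U,I)$ with probability $|\alpha_{U,I}|/4^K$, produce a sample satisfying~\eqref{eq:product}, and multiply its label by the sign of $\alpha_{U,I}$. With the remaining probability, output a Gaussian point with an unbiased label. The covariate is standard Gaussian whatever choices are made, so it is independent of them, and the conditional means average. With exact parity samples, the output has law $D_{\tilde g/W}$ for $W=\frac{12}\pi4^K\log N/\beta$.

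By Lemma~\ref{lem:fourier}(i), the actual law is within $O(N^{-3/2})\le1/(10N)$ of $D_{g_0/W}$. Also $2pW\le8\cdot16^K\log N\le r$, since $16^K\le r^{0.28}$. So Proposition~\ref{prop:atten} finds a vector within $1/r$ of $\bv_{(1,\ldots,1)}$. The largest entry of this vector in block $j$ is at position $S_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quasi}(b)}

Let $\cC=\{\bc:\prod_jc_j=1\}$. Then $\cC^\perp=\{\emptyset,[K]\}$, so $[K]$ is the only active set. Since $K$ is odd, two distinct codewords agree somewhere and disagree somewhere. The vectors $\bc/\sqrt K$ are therefore $2/\sqrt K$-separated, and $2/\sqrt K\ge1/\sqrt{\log r}$.

Take a noisy parity of $K$ out of $K\lfloor n/(2K)\rfloor$ coordinates, and split the coordinates at random into $K$ equal blocks. With probability at least $K!/K^K\ge1/r$, each block contains one relevant coordinate. In that case we have $[K]$-parity samples of bias $1/2$, and Proposition~\ref{prop:parity} applies. We repeat this $O(r)$ times and test the candidates on fresh samples. This finds the parity in time $\poly(T)$, so $T\ge n^{\Omega(K)}=n^{\Omega(\log r)}$. \qed

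\section{Hardness at Constant Separation via Secret Sharing}\label{sec:circ}

\paragraph{Notation}
Let $k=\lfloor K/100\rfloor$, $m=\lfloor\log n/(100\log\log n)\rfloor$ and $d=km$. Then $K\le d\le\log^2n$. Let $q$ and $\bs\in\Z_q^d$ be as in Assumption~\ref{as:circ}, and split $\bs$ into $\bs^{(0)},\ldots,\bs^{(k-1)}\in\Z_q^m$. Put $\Sigma=\Z_q^m$, so that $|\Sigma|\le\sqrt n$. Our secret consists of the Shamir shares~\cite{Sha79}
\[
S_j=\sum_{i=0}^{k-1}j^i\,\bs^{(i)}\in\Sigma,\qquad j\in[K].
\]
By interpolation, $\bs$ is a known linear function of any $k$ of the shares.

We encode $+1$ by $0\in\Z_q$ and $-1$ by $(q-1)/2$. A \emph{ciphertext of $\mu\in\{\pm1\}$} is a pair whose phase is within $q/100$ of the encoding of $\mu$. Throughout this section, $\bs$ and the bootstrapping key are fixed.

\subsection{Parities on All Large Subsets}

We need two known tools from homomorphic encryption: evaluation of branching programs~\cite{BV14,CGGI16} and sanitization of ciphertexts~\cite{DS16}. We include their short proofs. A branching program is a rooted acyclic graph in which each internal node reads one bit of $\bs$ and has two children, and each sink is labeled by a sign.

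\begin{lemma}\label{lem:eval}
Given the bootstrapping key and a branching program of depth at most $d^2\lceil\log_2q\rceil$, we can compute a ciphertext of its output in time polynomial in $d$ and the size of the program.
\end{lemma}

\begin{proof}
Let $(\bb,b_0)$ have phase $\varphi$, and let $w$ be a bit of $\bs$. Write $b_0,-b_1,\ldots,-b_d\in\Z_q$ in binary and add the corresponding entries of the bootstrapping key. The sum has phase $w\varphi+e$, where $|e|\le E:=(d+1)d^2\lceil\log_2q\rceil$.

Give each sink the pair $(\mathbf 0,\nu)$, where $\nu$ encodes its label. At a node that reads $w$ and whose children have pairs $P_0$ and $P_1$, apply the operation above to $P_1-P_0$ and add $P_0$. The resulting phase is within $E$ of the phase of $P_w$. So the error at the root is at most $Ed^2\lceil\log_2q\rceil=O(d^5\log^2d)\le q/100$.
\end{proof}

\begin{lemma}\label{lem:sanitize}
There are distributions $\pi_{+1}$ and $\pi_{-1}$ on ciphertexts of $+1$ and $-1$, and a randomized $\poly(d,\log N)$-time algorithm that maps every ciphertext of $\mu$ to an output whose law is within distance $N^{-2}$ of $\pi_\mu$.
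\end{lemma}

\begin{proof}
One round of the algorithm is as follows. Add a fresh encryption of $0$, and add to $b_0$ a uniform integer in $[-q/10,q/10]$. The phase is now within $q/5$ of the encoding of $\mu$. So $\mu$ is the output of a branching program of width $q$ and depth $d\lceil\log_2q\rceil$ that computes this phase. Apply Lemma~\ref{lem:eval} to that program.

After the two additions, $\bb$ is uniform and independent of the phase. The phases of any two ciphertexts of $\mu$ differ by at most $q/50$, so the uniform noise brings their laws within distance $1/2$. A round is therefore a Markov kernel on ciphertexts of $\mu$ that contracts total variation distance by a factor $1/2$. We run $\lceil2\log_2N\rceil$ rounds, and let $\pi_\mu$ be the law obtained from one fixed starting ciphertext.
\end{proof}

\begin{lemma}\label{lem:subsets}
There is $\beta\in[2^{-K},1]$ such that for every $I\subseteq[K]$ with $|I|\ge k$, we can draw in time $\poly(n)$ a sample within distance $N^{-2}$ of an $I$-parity sample of bias $\beta$.
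\end{lemma}

\begin{proof}
Draw $A\in\{\pm1\}^{[K]\times\Sigma}$ and $y\in\{\pm1\}$ uniformly, and let $\mu=y\prod_{j\in I}A_{j,S_j}$. The sign $\mu$ is uniform and independent of $A$. It is the output of a branching program that makes one pass over $\bs$ for each $j\in I$, storing a partial sum in $\Sigma$ and a sign. This program has width $2|\Sigma|$ and depth at most $Kd\lceil\log_2q\rceil$. Apply Lemmas~\ref{lem:eval} and~\ref{lem:sanitize} to get a pair $(\bb,b_0)$. At a cost of $N^{-2}$ in total variation, we may assume that its law given $(A,y)$ is $\pi_\mu$. Then $(\mu,\bb,b_0)$ is independent of $A$.

Since $|I|\ge k$, we can compute $\bb_j\in\Z_q^m$ such that $\ip{\bb,\bs}=\sum_{j\in I}\ip{\bb_j,S_j}$. Draw angles $(\theta_j)_{j\in I}$ uniformly subject to $\sum_j\theta_j\equiv2\pi b_0/q\pmod{2\pi}$. For $j\in I$ and $\sigma\in\Sigma$, draw independent signs $M_{j,\sigma}$ with means $\cos(\theta_j-2\pi\ip{\bb_j,\sigma}/q)$. Put $M_{j,\sigma}=1$ for $j\notin I$. We output $(a,y)$, where $a_{j,\sigma}=A_{j,\sigma}M_{j,\sigma}$.

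Since $A$ is uniform and independent of $(\mu,M)$, so is $a$. Moreover
\[
y=\Big(\mu\prod_{j\in I}M_{j,S_j}\Big)\prod_{j\in I}a_{j,S_j}.
\]
Thus $(a,y)$ is an $I$-parity sample, and its bias is the mean of the expression in parentheses. Let $\varphi$ be the phase of $(\bb,b_0)$. Given $(\mu,\bb,b_0)$, the angles $\theta_j-2\pi\ip{\bb_j,S_j}/q$ are uniform subject to having sum $2\pi\varphi/q$. Expand the product of their cosines into exponentials. Only the two terms in which all exponents have the same sign have nonzero mean. So the bias is $2^{1-|I|}\beta_0$, where
\[
\beta_0=\E[\mu\cos(2\pi\varphi/q)]\in[1/2,1]
\]
depends only on $\pi_{+1}$ and $\pi_{-1}$. Finally, replace $y$ by a uniform sign with probability $1-2^{|I|-K}$. The bias becomes $\beta=2^{1-K}\beta_0$ for every $I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quasi}(a)}

Let $\cC$ be generated by $\lceil K/10\rceil$ independent uniform elements of $\{\pm1\}^K$. A nonempty product of generators is uniform, so its number of $-1$ entries lies outside $[K/4,3K/4]$ with probability at most $2e^{-K/8}$. A fixed nonempty set lies in $\cC^\perp$ with probability at most $2^{-K/10}$, and there are at most $(100e)^{K/100}\le2^{0.09K}$ sets of size less than $k$. By a union bound, with probability $1-o(1)$ the vectors $\bc/\sqrt K$ are $1$-separated and every active set has size at least $k$.

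Lemma~\ref{lem:subsets} now supplies the samples required by Proposition~\ref{prop:parity} with $\Delta=1$. With probability at least $1/3$ we obtain a list containing $S$, and hence a list containing $\bs$. We identify $\bs$ by testing the candidates on fresh encryptions of $0$. The total time is $\poly(T)$, so $T\ge2^{\Omega(d)}=n^{\Omega(\log r/\log\log n)}$. \qed

\begin{remark}[The Hypercube]\label{rem:cube}
Both parts of Theorem~\ref{thm:quasi} also hold for density estimation with covariates uniform on $\{\pm1\}^n$. On the cube,
\[
g_0(\bx)=\sum_{U\in\cC^\perp}\widehat{\mathrm{Maj}}_K(U)\prod_{j\in U}x_{j,S_j}.
\]
The Fourier coefficients of majority vanish for even $|U|$, and for odd $|U|$ they are nonzero multiples of $2^{-K}$. Mixing $U$-parity samples therefore gives conditional mean $g_0/W$ with $W=2^K/\beta$. The padding in Proposition~\ref{prop:atten} is unchanged, since almost surely no vertex of the cube lies on one of the new hyperplanes. In place of Lemma~\ref{lem:list} we use influences. In both codes $(-1,\ldots,-1)\notin\cC$, so $\cC^\perp$ has a member $U$ of odd size. Flipping a coordinate $(j,S_j)$ with $j\in U$ changes $g$ by at least $2^{-K}/r\ge r^{-2}$ in $L^1$, while flipping $(j,\sigma)$ with $\sigma\ne S_j$ does not change $g$. Queries to $h$ distinguish these cases. This reveals all of $S$ in part (b), and at least $k$ shares in part (a).
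\end{remark}

\section{Hardness from Lattice Problems via Spherical Designs}\label{sec:lattice}

\subsection{Design Construction}

\begin{proposition}\label{prop:design}
There is an absolute constant $c_0>0$ such that the following holds for $r^{-1/10}\le\Delta\le c_0$. In time $\poly(r)$ we can sample $p\le2r^{1/3}$ unit vectors, in dimension at most $2\log r$, that with probability at least $0.99$ form a $\Delta$-separated odd design of strength at least $c_0\kappa$.
\end{proposition}

\begin{proof}
Let $L=c_1/\Delta$, where $c_1$ is a small constant and $c_0$ is small in terms of $c_1$. Put $b=\lfloor\log r/(3\log L)\rfloor\ge3$ and $k=\lfloor bL/100\rfloor$. Then $b\le\log r$ and $k\ge c_0\kappa$. Take a prime $p\in[L^b,2L^b]$, and note that $p>k$ and $p\ge1/\Delta$. Let $\zeta=e^{2\pi i/p}$, draw $\bh\in\Z_p^b$ uniformly, and set
\[
\bu_\ell=\frac1{\sqrt b}\big(\zeta^{\ell h_1},\ldots,\zeta^{\ell h_b}\big)\in\mathbb C^b\cong\R^{2b},\qquad\ell\in[p].
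\]

A monomial of odd degree less than $k$ in the real coordinates of $\bu_\ell$ is a linear combination of terms $\zeta^{\ell\ip{\bxi,\bh}}$, where $\bxi\in\Z^b$ and $\sum_j|\xi_j|$ is odd and less than $k$. Such a term sums to zero over $\ell$ unless $\ip{\bxi,\bh}\equiv0\pmod p$. This happens with probability $1/p$, because $\bxi\not\equiv0\pmod p$. The number of such $\bxi$ is at most
\[
2^b\binom{k+b}b\le\big(2e(1+k/b)\big)^b\le(L/9)^b\le p/729 .
\]
So the design property fails with probability at most $1/729$.

For $\ell\ne\ell'$ we have $\|\bu_\ell\pm\bu_{\ell'}\|^2=\frac1b\sum_j|\omega_j\pm1|^2$, where the $\omega_j=\zeta^{(\ell-\ell')h_j}$ are independent uniform $p$-th roots of unity. Comparing the sum over roots with an integral gives $\E\,e^{-|\omega_j\pm1|^2/\Delta^2}=O(\Delta+1/p)\le C_1\Delta$ for an absolute constant $C_1$. By Markov's inequality,
\[
\Pr\big[\|\bu_\ell\pm\bu_{\ell'}\|<\Delta\big]\le(eC_1\Delta)^b .
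\]
This event depends only on the sign and on $\ell-\ell'$ modulo $p$. So separation fails with probability at most $2p(eC_1\Delta)^b\le4(eC_1c_1)^b\le1/200$.
\end{proof}

\subsection{Sinusoids of Every Frequency}

The next lemma uses the sampler of~\cite{BRST21}, which adds continuous Gaussian noise to a discrete Gaussian. We choose the widths so that the amplitude of the sinusoid does not depend on its frequency.

\begin{lemma}\label{lem:sampler}
Let $d\ge10$, $\lambda_1(\Lambda)\ge2\sqrt d$ and $\bb\in\Lambda+\be$, where $\|\be\|\le3$. For $f>0$ put $s=\sqrt{1+f^2}$, $\sigma=s/f$ and $\tau=s\sigma$. Draw $\ba\sim\mathcal D_{\Lambda^*,s}$, and independently draw $\bxi\in\R^d$ with density $\sigma^{-d}\rho_\sigma$. Let $\bx=\sqrt{2\pi}(\ba+\bxi)/\tau$, and let $y$ be a random sign with mean $\sin(2\pi\ip{\ba,\bb})$. Then $(\bx,y)$ is within total variation distance $O(4^{-d})$ of $D_g$, where
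\[
g(\bx)=e^{-\pi\|\be\|^2}\sin\big(\sqrt{2\pi}\,f\ip{\be,\bx}\big).
\]
\end{lemma}

\begin{proof}
Let $\bz=\ba+\bxi$ and $\bc=s^2\bz/\tau^2=f\bx/\sqrt{2\pi}$. We have $s^{-2}+\sigma^{-2}=1$ and $s^2+\sigma^2=\tau^2$. Completing the square gives $\rho_s(\ba)\rho_\sigma(\bz-\ba)=\rho_\tau(\bz)\rho(\ba-\bc)$. For $\be'\in\{\mathbf 0,\be\}$, the density of $\bz$ multiplied by $\E[e^{2\pi i\ip{\ba,\be'}}\mid\bz]$ is therefore
\[
\frac{\rho_\tau(\bz)}{\sigma^d\rho_s(\Lambda^*)}\sum_{\ba\in\Lambda^*}\rho(\ba-\bc)e^{2\pi i\ip{\ba,\be'}}
=\frac{\rho_\tau(\bz)}{\tau^d}\cdot\frac{\sum_{\bk\in\Lambda}\rho(\be'-\bk)e^{2\pi i\ip{\bc,\be'-\bk}}}{\rho_{1/s}(\Lambda)} .
\]
Here we applied Poisson summation both to the sum and to $\rho_s(\Lambda^*)$.

By Fact~\ref{fact:ban} and $s\ge1$, we have $1\le\rho_{1/s}(\Lambda)\le\rho(\Lambda)\le1+O(4^{-d})$. Every $\bk\ne\mathbf 0$ satisfies $\|\be'-\bk\|\ge2\sqrt d-3>\sqrt d$, so by the same fact these terms contribute $O(4^{-d})$ in total. Hence, uniformly in $\bz$, the expression equals
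\[
\tau^{-d}\rho_\tau(\bz)\Big(\rho(\be')e^{2\pi i\ip{\bc,\be'}}+O(4^{-d})\Big).
\]
The case $\be'=\mathbf 0$ shows that $\bx$ is within $O(4^{-d})$ of a standard Gaussian. Since $\ip{\ba,\bb-\be}\in\Z$, the imaginary part of the case $\be'=\be$ is the density of $\bz$ multiplied by $\E[y\mid\bz]$. Together these prove the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design-to-lattice}}

We work under the hypotheses of the theorem. Note that $p,d\le r\le N$, and that $d$, $r$ and $N$ are large when $C_0$ is large. Put $f_0=\sqrt{2d}$. A \emph{batch} is a list of $N$ independent pairs $(f,\ba)$, where $f\in[f_0,N^3f_0]$ has density proportional to $1/f$ and $\ba\sim\mathcal D_{\Lambda^*,\sqrt{1+f^2}}$. A batch does not depend on the point to be decoded.

\begin{lemma}\label{lem:decode}
Let $\lambda_1(\Lambda)\ge2\sqrt d$, and suppose we are given linearly independent $\ba_1,\ldots,\ba_d\in\Lambda^*$ of norm at most $\sqrt2\,d$. There is a classical $\poly(T)$-time algorithm that, given any fixed point within distance $1$ of $\Lambda$ and a random batch, finds the closest lattice point with probability at least $1/3$. It never outputs a wrong answer.
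\end{lemma}

\begin{proof}
Add a fixed vector of length $2$ to the given point, and call the result $\bb$. Then $\bb=\bk+\be$, where $\bk\in\Lambda$ is the desired answer and $1\le\|\be\|\le3$. Let $\bw=\be/\|\be\|$. The hidden weight vectors will be
\[
\bv_\ell=\bu_\ell\bw^{\intercal}\in\R^{m\times d},\qquad\ell\in[p].
\]
They are the image of the design under a linear isometry, so they form a $\Delta$-separated odd design of strength $k$.

For each pair $(f,\ba)$ in the batch, form $(\bx,y)$ as in Lemma~\ref{lem:sampler}. Choose $\ell\in[p]$ uniformly, draw a standard Gaussian matrix $\bX'\in\R^{m\times d}$, and output $(\bX,y)$, where
\[
\bX=\bu_\ell\bx^{\intercal}+(\mathbf I_m-\bu_\ell\bu_\ell^{\intercal})\bX' .
\]
At a cost of $O(4^{-d})$ per sample, we may assume that $(\bx,y)$ has exactly the law $D_g$ of Lemma~\ref{lem:sampler}. Then $\bX$ is standard Gaussian for every choice of $(f,\ell)$, and so is independent of that choice. Also $\ip{\bv_\ell,\bX}=\ip{\bw,\bx}$. Put $t_0=\sqrt{2\pi}\|\be\|f_0$ and $t_1=N^3t_0$. In the notation of Lemma~\ref{lem:fourier},
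\[
\E[y\mid\bX]=\frac{e^{-\pi\|\be\|^2}}{3\log N}\int_{t_0}^{t_1}F(t,\bX)\,\frac{dt}t=\frac{\tilde g(\bX)}W,\qquad W=\frac6\pi\,e^{\pi\|\be\|^2}\log N .
\]

We have $1\le t_0\le11\sqrt d$. With $Z=\sqrt{6\log N}$, this gives $6t_0Z\le200\sqrt{d\log N}\le k$. Also $k\ge200\log N$. So Lemma~\ref{lem:fourier}(ii) yields
\[
\|g_0-\tilde g\|_1\le4N^{-3/2}+2^{-k}+4pN^{-3}=O(N^{-3/2}).
\]
Since $d\ge C_0\log N$, each sample is within $1/(10N)$ of $D_{g_0/W}$. Moreover $W\ge1$ and $2pW=O(p\log N)\le r$. By Proposition~\ref{prop:atten}, with probability at least $1/3$ we obtain a list that contains a matrix within $1/r$ of $\bu_1\bw^{\intercal}$. Multiplying its transpose by $\bu_1$ gives a vector $\hat\bw$ with $\|\hat\bw-\bw\|\le1/r$.

For each member of the list and each multiple $\lambda$ of $1/r$ in $[1,3]$, put $\hat\be=\lambda\hat\bw$. One of these candidates satisfies $\|\hat\be-\be\|\le4/r$, and then $|\ip{\ba_i,\hat\be-\be}|\le6d/r<1/2$ for all $i$. Rounding $\ip{\ba_i,\bb-\hat\be}$ therefore gives the integers $\ip{\ba_i,\bk}$, and these determine $\bk$. We output a candidate only if it lies in $\Lambda$ and is within distance $1$ of the original point. There is only one such point.
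\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design-to-lattice}]
The LLL algorithm finds $\hat\lambda\in[\lambda_1,2^{d/2}\lambda_1]$, where $\lambda_1=\lambda_1(\Lambda)$. Let $\delta_0$ be a power of two in $[2^{-2d}\hat\lambda,2^{1-2d}\hat\lambda]$, and put $\delta_i=2^i\delta_0$. Babai's algorithm~\cite{Bab86} is a polynomial-time decoder of radius $\delta_0$. We construct deterministic classical decoders of radius $\delta_1,\delta_2,\ldots$ for as long as $\delta_i\le\lambda_1/(2\sqrt d)$.

We will invoke Fact~\ref{fact:quantum} only on inputs of $\poly(d)$ bits. So the BDD target and all oracle queries lie in a fixed set $Q$ of $2^{\poly(d)}$ rational points, and our decoders need to be correct only on $Q$.

Suppose we have a decoder of radius $\delta_{i-1}$. Rescale so that $\delta_i=1$; then $\lambda_1\ge2\sqrt d$. A decoder of radius $1/2$ is also a decoder of every smaller radius. Hence Fact~\ref{fact:quantum} samples from $\mathcal D_{\Lambda^*,s}$ for every $s\ge\sqrt{2d}$, which covers all the widths in a batch. We round each radius down to $O(\log N)$ bits. This changes $f$, and hence the law in Lemma~\ref{lem:sampler}, by $O(N^{-2})$, which the proof of Lemma~\ref{lem:decode} tolerates.

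Draw $d^2$ samples of width $\sqrt{2d}$. By Facts~\ref{fact:ban} and~\ref{fact:indep}, with probability $1-2^{-\Omega(d)}$ they include vectors $\ba_1,\ldots,\ba_d$ as in Lemma~\ref{lem:decode}. Next draw $R=\lceil3(\log|Q|+d)\rceil$ batches, together with the random coins for one run of Lemma~\ref{lem:decode} on each. The new decoder stores all these data and runs the lemma on every batch. By a union bound, it is correct on all points of $Q$ within distance $1$ of $\Lambda$, except with probability $|Q|(2/3)^R\le2^{-d}$. The errors in Fact~\ref{fact:quantum} add $(RN+d^2)2^{-\Omega(d)}$, which is $2^{-\Omega(d)}$ because $d\ge C_0\log N$. The new decoder runs in time $\poly(T)$ and does not call the previous one, so running times do not compound.

We do not know $\lambda_1$, so we run $2d$ steps, apply every resulting decoder to the target, and return the closest lattice point found. Some $i\le2d$ satisfies $\lambda_1/(4\sqrt d)\le\delta_i\le\lambda_1/(2\sqrt d)$. With probability $1-2^{-\Omega(d)}$ all steps up to this one succeed, and then the answer is correct.
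\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take the design of Proposition~\ref{prop:design}. It has $p\le2r^{1/3}$ points, dimension $m\le2\log r$ and strength $k\ge c_0\kappa$. We check the hypotheses of Theorem~\ref{thm:design-to-lattice}, taking $C$ large and $c$ small. Note that $r\ge c^{-10}$ is then large.
\begin{itemize}[leftmargin=*]
\item We have $d\ge C\log N\ge C_0\log N$, and $k\ge c_0\sqrt{Cd\log N}\ge200\sqrt{d\log N}$.
\item Since $\Delta\ge r^{-1/10}$, we have $d\le\kappa^2\le100r^{1/5}$. So $C_0pd\le200C_0r^{8/15}\le r$.
\item Since $r\le N$, we have $md+24\log r\le26\,d\log N\le\kappa^2\le n$.
\end{itemize}
This gives the quantum algorithm.

Now suppose that Assumption~\ref{as:bdd} holds. If $\log N\ge\kappa/(2C)$, then $\log N\cdot\log T=\Omega(\kappa^2)$ because $T\ge N$. Otherwise $d=\lfloor\kappa^2/(C\log N)\rfloor$ is admissible, and $\log T=\Omega(d)$ gives the same bound. Finally, $T\ge N$ implies $\log T=\Omega(\kappa)$. \qed

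\section{Conclusion}

Under cryptographic assumptions, the gap between information and computation for mixtures of linear classifiers is not an artifact of the SQ model. It holds for all algorithms, with uniform weights and Gaussian covariates, and it persists at constant separation. The property that makes a spherical design hard for SQ algorithms, its vanishing moments, also removes exactly the frequencies that a lattice reduction cannot supply.

Two questions remain. The first is whether a standard assumption gives a lower bound of $n^{\widetilde\Omega(\log r/\Delta)}$, combining the dependence on $\Delta$ in Theorem~\ref{thm:main} with the dependence on $n$ in Theorem~\ref{thm:quasi}. The second is whether hardness at constant separation follows from LWE without circular security.

\begin{thebibliography}{BCMV14}\small

\bibitem[Bab86]{Bab86} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica} 6, 1986.

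\bibitem[Ban93]{Ban93} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 1993.

\bibitem[BCMV14]{BCMV14} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan. Smoothed analysis of tensor decompositions. \emph{STOC}, 2014. arXiv:1311.3651.

\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.

\bibitem[BV14]{BV14} Z.~Brakerski and V.~Vaikuntanathan. Lattice-based FHE as secure as PKE. \emph{ITCS}, 2014.

\bibitem[CDV22]{CDV22} A.~Chen, A.~De, and A.~Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. \emph{ALT}, 2022.

\bibitem[CGGI16]{CGGI16} I.~Chillotti, N.~Gama, M.~Georgieva, and M.~Izabach\`ene. Faster fully homomorphic encryption: bootstrapping in less than 0.1 seconds. \emph{ASIACRYPT}, 2016.

\bibitem[DK22]{DK22} I.~Diakonikolas and D.~M. Kane. Non-Gaussian component analysis via lattice basis reduction. \emph{COLT}, 2022.

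\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[DKS23]{DKS23} I.~Diakonikolas, D.~M. Kane, and Y.~Sun. SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876, 2023.

\bibitem[DS16]{DS16} L.~Ducas and D.~Stehl\'e. Sanitization of FHE ciphertexts. \emph{EUROCRYPT}, 2016.

\bibitem[Gen09]{Gen09} C.~Gentry. Fully homomorphic encryption using ideal lattices. \emph{STOC}, 2009.

\bibitem[GSW13]{GSW13} C.~Gentry, A.~Sahai, and B.~Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. \emph{CRYPTO}, 2013.

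\bibitem[GVV22]{GVV22} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.

\bibitem[HJ26]{HJ26} J.~Huang and B.~Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.

\bibitem[KK14]{KK14} A.~Klivans and P.~Kothari. Embedding hard learning problems into Gaussian space. \emph{APPROX/RANDOM}, 2014.

\bibitem[Kor59]{Kor59} N.~M. Korobov. The approximate computation of multiple integrals. \emph{Dokl. Akad. Nauk SSSR} 124, 1959.

\bibitem[LM09]{LM09} V.~Lyubashevsky and D.~Micciancio. On bounded distance decoding, unique shortest vectors, and the minimum distance problem. \emph{CRYPTO}, 2009.

\bibitem[LZZ24]{LZZ24} S.~Li, I.~Zadik, and M.~Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.

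\bibitem[Reg09]{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56(6), 2009. arXiv:2401.03703.

\bibitem[Sha79]{Sha79} A.~Shamir. How to share a secret. \emph{Comm. ACM} 22(11), 1979.

\bibitem[SIM14]{SIM14} Y.~Sun, S.~Ioannidis, and A.~Montanari. Learning mixtures of linear classifiers. \emph{ICML}, 2014.

\bibitem[SZB21]{SZB21} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.

\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.

\bibitem[Val15]{Val15} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62(2), 2015.

\bibitem[Var26]{Var26} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

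\bibitem[ZSWB22]{ZSWB22} I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proof from Section~\ref{sec:warmup}}\label{app:list}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
If the learner outputs vectors, we return them. So suppose it outputs $h$ with $\|h-g\|_1\le2r^{-7}$. We recover $\bv_\ell$ as a smoothed gradient of $h$ near the hyperplane $\bv_\ell^\perp$. Let $\delta=r^{-2.2}$, and define
\[
G_h(\bx)=\E_{\bz\sim\cN(0,\mathbf I_n)}\big[\bz\,h(\sqrt{1-\delta^2}\,\bx+\delta\bz)\big].
\]
A one-dimensional Gaussian integral gives
\[
G_g(\bx)=\frac2r\sum_{j=1}^r\phi\Big(\frac{\sqrt{1-\delta^2}\,\ip{\bv_j,\bx}}\delta\Big)\bv_j .
\]

Let $\bx$ be standard Gaussian, and condition on the event $|\ip{\bv_\ell,\bx}|\le\delta$, which has probability at least $\delta/3$. The coefficient of $\bv_\ell$ is then at least $2\phi(1)/r\ge0.4/r$. For $j\ne\ell$, the conditional law of $\ip{\bv_j,\bx}$ given $\ip{\bv_\ell,\bx}$ is Gaussian with variance $1-\ip{\bv_j,\bv_\ell}^2\ge\Delta^2/2$. So the other terms have total expected norm $O(\delta/\Delta)=O(r^{-2.1})$. By Bessel's inequality,
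\[
\|G_h(\bx)-G_g(\bx)\|^2\le\E_\bz\big[(h-g)^2(\sqrt{1-\delta^2}\,\bx+\delta\bz)\big].
\]
The right side has unconditional mean at most $2\|h-g\|_1$, so its conditional mean is $O(r^{-7}/\delta)=O(r^{-4.8})$.

By Markov's inequality, an unconditioned $\bx$ has probability at least $\delta/6$ of satisfying $\|G_h(\bx)-a\bv_\ell\|=O(r^{-2.1})$ for some $a\ge0.4/r$. We draw $r^3$ independent points $\bx$, estimate each $G_h(\bx)$ to within $r^{-3}$ using $\poly(n,r)$ evaluations of $h$, and output the normalized estimates. With probability $1-o(1)$, one of them is within $O(r^{-1.1})\le1/r$ of $\bv_\ell$. The overall success probability is at least $2/3-o(1)\ge0.6$.
\end{proof}

\section{An Upper Bound for Comparison}\label{app:upper}

The following bound comes from the standard tensor decomposition algorithm, analyzed with Chebyshev polynomials.

\begin{proposition}
For $n,r\ge2$ and $0<\Delta\le1$, the parameters of a mixture in $\cM(n,r,\Delta)$ can be estimated to accuracy $\epsilon$ in time $n^{O(\log r/\Delta)}\poly(1/\epsilon)$.
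\end{proposition}

\begin{proof}
Let $\gamma=1-\Delta^2/2$, so that $|\ip{\bv_i,\bv_j}|\le\gamma$ for $i\ne j$. Let $k=O(\log r/\Delta)$ be even with $(1+\Delta)^k\ge4r$. Put $P(z)=\mathsf T_k(z/\gamma)/\mathsf T_k(1/\gamma)$, where $\mathsf T_k$ is the Chebyshev polynomial. Since $\mathsf T_k(1/\gamma)\ge\frac12(1+\Delta)^k$, we have $P(1)=1$ and $|P|\le1/(2r)$ on $[-\gamma,\gamma]$. The polynomial $P$ is even, and the absolute values of its coefficients sum to at most $5^k$. Homogenizing with powers of $\|\bv\|^2$, we obtain tensors $Q_i$ with $\|Q_i\|_F\le(5n)^k$ and $\ip{Q_i,\bv^{\otimes k}}=P(\ip{\bv_i,\bv})$ for all unit $\bv$.

For $\bc\in\R^r$, choose $i$ with $|c_i|$ maximal. Then $|\ip{Q_i,\sum_jc_j\bv_j^{\otimes k}}|\ge|c_i|/2\ge\|\bc\|/(2\sqrt r)$. So the matrix with columns $\bv_j^{\otimes k}$ has condition number $n^{O(k)}$.

Let $\mathrm{He}_{2k+1}(\bx)$ be the Hermite tensor of order $2k+1$. Gaussian integration by parts gives
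\[
\E[y\,\mathrm{He}_{2k+1}(\bx)]=\sqrt{2/\pi}\,(2k-1)!!\cdot\frac1r\sum_j\bv_j^{\otimes k}\otimes\bv_j^{\otimes k}\otimes\bv_j .
\]
Each entry of $y\,\mathrm{He}_{2k+1}(\bx)$ has second moment at most $(2k+1)!\le((2k+1)!!)^2$. So $n^{O(k)}/\eta^2$ samples estimate the sum on the right to accuracy $\eta$.

We now apply \cite[Theorem 2.3]{BCMV14}. It concerns a sum of rank-one terms of order three with bounded factors, in which the first two factor matrices have condition number at most $\chi$ and the third factors are $\Delta$-far from parallel. It recovers each term to accuracy $\epsilon$ in polynomial time, from an estimate of the sum whose error is inverse polynomial in $\chi$, $1/\Delta$, $1/\epsilon$ and the dimensions. Here $\chi=n^{O(k)}$. Each term $\bv_j^{\otimes(2k+1)}$ has odd order, so it determines $\bv_j$, including its sign.
\end{proof}

\end{document}
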